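# Wires versus Gates: Learning Quantum Circuits from Injected Bits and Output Qubits

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many value injection queries are needed to learn a quantum circuit when only classical bits can be injected, but the learner receives the output qubits and may measure them jointly. The answer depends on how finely one can inject. If wires can be injected individually, then $\mathrm{poly}(n,k,1/\varepsilon)$ queries learn any circuit of $k$ three-qubit gates on $n$ qubits, at any depth, to error $\varepsilon$ on every query. The running time is unrestricted. If the three outputs of a gate can only be injected together, then $\exp(\Omega(\log^3k/(\log\log k)^2))$ queries are necessary, even when each response is the exact output density matrix.

## 1. Introduction

A value injection query (VIQ) overwrites some wires of a hidden circuit and reports the output (Angluin et al., 2009b). Kun and Reyzin (2015) adapted these queries to quantum circuits, where an injection swaps a qubit out for a fresh one in a basis state. Their response is either a string measured in the standard basis or the state vector of the augmented circuit, including the swapped-out qubits. We study a response between these two: the swapped-out qubits are lost, and the output qubits are handed to the learner.

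Without injections, circuits can be learned from their output qubits in the worst case at constant depth (Huang et al., 2024), and on average at any depth (Zhao et al., 2024). Zhao et al. also show that learning general circuits in diamond distance takes exponentially many queries. Classical injections are not an obvious remedy, since they destroy the superpositions that carry a circuit's phases.

We find that the outcome turns on a detail of the model. Kun and Reyzin's formal query injects all three outputs of a gate, but they also allow subsets of the outputs, and their Lemma 2 injects a single qubit. In our setting these two conventions are superpolynomially far apart. The separation recalls the test paths of Angluin et al. (2009a), which work for Boolean probabilistic circuits and fail for larger alphabets. Our lower bound applies to every algorithm.

### Model

A circuit $C$ on $n$ qubits consists of gates $G_1,\dots,G_k$, where $G_j$ applies an $8\times8$ unitary $A_j$ to an ordered triple of distinct qubits. The learner has a name for each gate, but does not know the order, the triples or the matrices. The *wires* are the $n$ inputs and the three numbered outputs of each gate. Injecting the bit $v$ into a wire carrying qubit $i$ applies the channel
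$$R(\rho)=|v\rangle\langle v|_i\otimes\mathrm{Tr}_i\,\rho .$$

A *wire VIQ* $q$ chooses an input in $\{0,1\}^n$ and injects chosen bits into any set of gate outputs. It *splits* a gate if it injects one or two of that gate's outputs. A *gate VIQ* is a wire VIQ that splits no gate. The response is one copy of the $n$-qubit output state $\rho_C(q)$. The learner may store responses and measure them jointly.

An algorithm learns to *$\varepsilon$-behavioral equivalence* on a set of queries if, with probability at least $2/3$, it outputs a circuit $C'$ with $\|\rho_{C'}(q)-\rho_C(q)\|_1\le\varepsilon$ for all $q$ in the set. We count only queries.

**Question** *Do polynomially many VIQs suffice when the learner receives the output qubits?*

| queries available | predict injection-free runs | predict all gate VIQs | predict all wire VIQs |
|---|---|---|---|
| gate VIQs | poly | **superpolynomial** | **superpolynomial** |
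| wire VIQs | poly | poly | poly |

Table 1: Query complexity when the learner receives the output qubits. Lower bounds are in bold.

## 2. Results

The following two theorems give the entries of Table 1.

**Theorem 1** *Circuits of size $k$ on $n$ qubits can be learned to $\varepsilon$-behavioral equivalence on all wire VIQs using $\mathrm{poly}(n,k,1/\varepsilon)$ wire VIQs. Within the same bound:*

*(a) for equivalence on all gate VIQs, it suffices to use queries that each split at most one gate;*

*(b) for equivalence on all $2^n$ injection-free queries, it suffices to use gate VIQs.*

**Theorem 2** *For every large $k$ there is a family of size-$k$ circuits on $n\le k$ qubits such that learning it to $1/4$-behavioral equivalence on gate VIQs requires*
$$\exp\!\left(\Omega\!\left(\frac{\log^3k}{(\log\log k)^2}\right)\right)$$
*gate VIQs. This holds even if the order and triples of the gates are known, each response is the exact matrix $\rho_C(q)$, and the hypothesis need only match the standard-basis output distributions in $l_1$ norm.*

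We do not know the exact query complexity for gate VIQs, or whether Theorem 1 holds without joint measurements.

### 2.1. Learning quantum circuits with wire VIQs

We first learn the wiring, and then learn every suffix of the circuit up to a diagonal unitary. The remaining uncertainty is a point of a torus. Each one-wire injection measures a subadditive function of that point, which lets us bound the number of further tests.

**Lemma 3** *With probability $5/6$, $O(k(n+k)\log(n+k))$ gate VIQs determine, for each wire, the gate that reads it or the output position at which it ends.*

**Proof** Set every wire to $0$, then flip one wire at a time and measure. This identifies the wire at each output position.

Call a set $S$ of gates *closed* if it contains every gate that reads an output of a gate in $S$. Let $F(S)$ consist of the wires not produced by $S$ that are either read by $S$ or are circuit outputs. If we inject all gates outside $S$, the response is a fixed unitary applied to the basis state on $F(S)$. Flipping one wire not produced by $S$ therefore gives an orthogonal pure state if the wire is in $F(S)$, and the same state otherwise. So $O(\log(n+k))$ swap tests per wire find $F(S)$, with failure probability at most $1/(6k)$.

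Start with $S=\emptyset$. While gates remain outside $S$, some such gate $G$ has all its outputs in $F(S)$; the last one does. Then $S\cup\{G\}$ is closed, and $G$ reads exactly the wires in $F(S\cup\{G\})\setminus F(S)$. Add $G$ to $S$ and repeat. ■

Choose any order and triples that realize this wiring. Two realizations differ only in the order of independent gates and in which input port each incoming wire uses. A permutation of input ports can be absorbed into $A_j$. We may therefore assume that the order and triples are known, and regard circuits as points of $U(8)^k$.

**Tests.** We use quantum hypothesis selection (Bădescu and O'Donnell, 2021, Theorem 1.5). Given $P$ candidate $n$-qubit states, it uses $\mathrm{poly}(\log P,n,1/\xi,\log(1/\delta))$ copies of $\rho$. With probability $1-\delta$ it selects a candidate whose trace distance from $\rho$ is at most $3.01$ times the best possible, plus $\xi$.

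Fix $\eta\le1/20$, to be chosen later. As in Zhao et al. (2024), we apply hypothesis selection to a net. Changing each gate by at most $\xi$ in operator norm changes each response by at most $2k\xi$. So a net of $(k/\eta)^{O(k)}$ circuits lets us estimate $\rho_C(q)$ within $\eta/2$ in trace norm, using $\mathrm{poly}(n,k,1/\eta,\log(1/\delta))$ repetitions of $q$.

To *test* $q$ is to obtain this estimate and discard every circuit of $U(8)^k$ whose response is more than $\eta/2$ from it. The remaining circuits are the *survivors*. We choose $\delta$ so that all estimates succeed with probability $5/6$, and assume that they do. Then the target $C$ always survives, and each survivor $C'$ satisfies
$$\Delta(q):=\|\rho_{C'}(q)-\rho_C(q)\|_1\le\eta$$
for every tested $q$.

Write $U_j=G_k\cdots G_{j+1}$ for $0\le j\le k$, and use primes for the corresponding objects of $C'$. Let $m=64k$, and let $\mathbb T^m$ be the multiplicative group of $m$-tuples of unit complex numbers. It has one coordinate for each matrix entry of each gate.

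**Lemma 4** *After $O(k^3\log 2k)$ tests of gate VIQs, there are maps $D_0,\dots,D_k$ from $\mathbb T^m$ to diagonal unitaries with the following properties. Each diagonal entry of $D_j(\theta)$ is a fixed product of at most $k$ coordinates of $\theta$. Each survivor $C'$ has a point $\theta=\theta(C')$ such that*
$$\|U'_j-U_jD_j(\theta)\|\le\alpha\quad\text{for all }j,$$
*where $\alpha\ge2\eta$ is an explicit $O(k^3\log 2k)$ multiple of $\eta$.*

**Proof** Let $[j,x]$ be the gate VIQ with input $x$ that injects the corresponding bits of $x$ at each of $G_1,\dots,G_j$. Its response is $U_j|x\rangle$. For a survivor $C'$, let $\lambda_j(x)$ be a unit scalar minimizing $\|U'_j|x\rangle-\lambda U_j|x\rangle\|$. Then $\lambda_k(x)=1$, and the minimum is at most $\eta$ once $[j,x]$ has been tested.

A *transition* is a triple $(j,y,x)$ in which $x$ and $y$ agree outside the qubits of $G_j$. Its *type* $e$ is the entry of $A_j$ that supplies the amplitude
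$$g=\langle y|G_j|x\rangle=\langle y|U_j^\dagger U_{j-1}|x\rangle .$$
Its *ends* are the queries $[j-1,x]$ and $[j,y]$. If both ends have been tested, then
$$|g'-\overline{\lambda_j(y)}\,\lambda_{j-1}(x)\,g|\le2\eta. \tag{1}$$

*Moduli.* Test the ends of one transition of each type. By (1), corresponding entries of $C$ and $C'$ have moduli within $2\eta$. So we can fix $\theta=\theta(C')$ such that, for every type $e$,
$$|g'-\theta_e g|\le2\eta. \tag{2}$$
Combining (1) and (2), every transition with tested ends satisfies
$$|g|\,|\theta_e\lambda_j(y)-\lambda_{j-1}(x)|\le4\eta. \tag{3}$$

*Paths.* Take any survivor and mark a largest entry in each column of each of its gates. In the target, each marked entry has modulus at least $8^{-1/2}-2\eta\ge1/4$. Starting from the string $x$ at time $j$, follow the marked entries of $G_{j+1},\dots,G_k$. This gives a path of $k-j$ transitions. Let $d_{j,x}(\theta)$ be the product of the coordinates $\theta_e$ along this path, and put $D_j=\mathrm{diag}_x(d_{j,x})$. If all ends along the path have been tested, then (3) gives
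$$|\lambda_j(x)-d_{j,x}(\theta)|\le16k\eta .$$

To a transition $(j,y,x)$ of type $e$, associate the monomial
$$\chi(\theta)=\theta_e\,d_{j,y}(\theta)/d_{j-1,x}(\theta).$$
To *probe* the transition, test its ends and all ends along the paths from $(j,y)$ and $(j-1,x)$. This takes $O(k)$ tests and ensures that
$$|g|\,|\chi(\theta)-1|\le4\eta+32k\eta\le36k\eta. \tag{4}$$

*Few probes suffice.* The numerator and denominator of $\chi$ each use at most one coordinate per gate, so the exponent vector of $\chi$ lies in $\{-1,0,1\}^m$. Among the exponent vectors of each type, choose a maximal set whose subset sums are all distinct (a *dissociated* set; see Tao and Vu, 2006). If it has $b$ elements, then $2^b\le(2b+1)^m$. Hence $b\le r$ for some fixed $r=O(k\log 2k)$ with $r\ge 1$. Probe one transition for each chosen vector.

By maximality, every exponent vector of a type is a $\{-1,0,1\}$-combination of the chosen vectors of that type. Transitions of the same type have the same $g$. Thus (4) gives $|g|\,|\chi(\theta)-1|\le36kr\eta$ for *every* transition.

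Together with (2), this bounds each entry of $D_jG'_j-G_jD_{j-1}$ by $38kr\eta$. That matrix is a direct sum of $8\times8$ blocks, so its norm is at most $304kr\eta$. Finally, $D_k=I$ and
$$U'_{j-1}-U_{j-1}D_{j-1}=(U'_j-U_jD_j)G'_j+U_j(D_jG'_j-G_jD_{j-1}).$$
The claim follows with $\alpha=304k^2r\eta$. The number of tests is $O(mrk)$. ■

List the $L\le3k$ injections of a wire VIQ $q$ by gate order, and by output number within a gate. Let $q_l$ have the same input as $q$ and only its first $l$ injections. Since $D_0$ changes a basis state only by a phase, Lemma 4 gives
$$\Delta(q_0)\le2\alpha. \tag{5}$$

The next lemma is where single-wire injection matters.

**Lemma 5** *For each $q$ and $1\le l\le L$ there is a function $N_l:\mathbb T^m\to[0,\infty)$, the same for all survivors, such that*
$$N_l(\theta\theta')\le N_l(\theta)+N_l(\theta'),\qquad N_l(\theta^{-1})=N_l(\theta),\qquad N_l(\theta)\le4k\max_e|\theta_e-1|,$$
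*and every survivor $C'$ satisfies*
$$|\Delta(q_l)-N_l(\theta(C'))|\le\Delta(q_{l-1})+4\alpha. \tag{6}$$

**Proof** Suppose the $l$th injection is the channel $R$, which sets qubit $i$ to $v$ after $G_j$. Let $\sigma$ and $\sigma'$ be the states of $C$ and $C'$ just before it. With $D=D_j(\theta)$, define
$$\Phi(X)=D\,R(D^\dagger XD)\,D^\dagger,\qquad N_l(\theta)=\|\Phi(\sigma)-R(\sigma)\|_1 .$$

The target's responses to $q_{l-1}$ and $q_l$ are $U_j\sigma U_j^\dagger$ and $U_jR(\sigma)U_j^\dagger$, and likewise for $C'$. Take $\theta=\theta(C')$ and put $\tau=D\sigma'D^\dagger$. By Lemma 4, $\Delta(q_{l-1})$ is within $2\alpha$ of $\|\tau-\sigma\|_1$, and $\Delta(q_l)$ is within $2\alpha$ of $\|\Phi(\tau)-R(\sigma)\|_1$. The channel $\Phi$ does not increase trace distance, so (6) follows.

For a bit $b$, let $\sigma_b=\langle b|_i\,\sigma\,|b\rangle_i$ and $D^{(b)}=\langle b|_i\,D\,|b\rangle_i$. Put $E(\theta)=D^{(v)}(D^{(1-v)})^\dagger$. Then
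$$\Phi(\sigma)=|v\rangle\langle v|\otimes(\sigma_v+E\sigma_{1-v}E^\dagger),\qquad R(\sigma)=|v\rangle\langle v|\otimes(\sigma_v+\sigma_{1-v}).$$
The terms $\sigma_v$ cancel, leaving
$$N_l(\theta)=\|E(\theta)\,\sigma_{1-v}\,E(\theta)^\dagger-\sigma_{1-v}\|_1 .$$
Since $E$ is a unitary representation of $\mathbb T^m$, the first two properties follow from the triangle inequality and unitary invariance. Each diagonal entry of $E$ is a product of at most $2k$ coordinates or their inverses. Hence $N_l(\theta)\le2\|E(\theta)-I\|\le4k\max_e|\theta_e-1|$. ■

The counting argument below is a quantitative relative of the subgroup-chain argument for learning integer lattices (Helmbold et al., 1992).

**Proof of Theorem 1** Assume $\varepsilon\le1$, and set
$$\gamma=\frac{\varepsilon}{12k},\qquad K=\lceil60k/\gamma\rceil,\qquad T=\lfloor m\log_2K\rfloor+1 .$$
Choose $\eta$ so that $\alpha=\gamma/(10T)$. Then $1/\eta=\mathrm{poly}(k,1/\varepsilon)$.

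Run Lemmas 3 and 4, and then proceed in rounds. If two survivors have responses more than $\varepsilon$ apart on some wire VIQ $q$, test $q_0,\dots,q_L$. If there is no such pair, output any survivor. The output is correct because the target survives. We show that there are fewer than $T$ rounds.

In round $t$, one of the two survivors has $\Delta(q)>\varepsilon/2$. Let $\theta^t$ be its point. By (5) and (6),
$$\varepsilon/2<\sum_{l=1}^LN_l(\theta^t)+14k\alpha .$$
As $14k\alpha<\varepsilon/4$ and $L\le3k$, one of these functions, which we call $N^t$, satisfies $N^t(\theta^t)>\gamma$. After the round's tests, (6) shows that every remaining survivor has $N^t(\theta)\le2\eta+4\alpha\le5\alpha$. In particular, $N^t(\theta^{t'})\le5\alpha$ for all $t'>t$.

Suppose there are $T$ rounds. For $I\subseteq\{1,\dots,T\}$ let $\theta^I=\prod_{t\in I}\theta^t$. Given $I\ne J$, let $t$ be the least element of their symmetric difference. Lemma 5 gives
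$$N^t(\theta^I/\theta^J)\ge\gamma-5\alpha T=\gamma/2 .$$
So $\theta^I$ and $\theta^J$ differ by at least $\gamma/(8k)$ in some coordinate. Divide the circle into $K$ equal arcs, each shorter than $\gamma/(8k)$. The $2^T$ points $\theta^I$ lie in distinct products of arcs, so $2^T\le K^m$. This contradicts the choice of $T$.

In total there are $O(k^3\log 2k+k^2\log(2k/\varepsilon))$ tests, each costing polynomially many queries.

For (a), consider only gate VIQs $q$ in the rounds. Each $q_l$ then splits at most one gate. For (b), stop after Lemma 4 and apply (5). ■

### 2.2. Gate VIQs require superpolynomially many queries

When three wires are injected at once, the calculation in Lemma 5 leaves seven terms instead of one, and these can cancel. We arrange that they cancel unless the input contains a secret string.

The cancellation uses a known representation of equality by polynomials modulo several primes. It comes from explicit Ramsey constructions (Alon, 1998; Grolmusz, 2000; Gopalan, 2014), and related matching vector families underlie the locally decodable codes of Efremenko (2012). We include a proof of the form we need.

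**Lemma 6** *Let $h\ge16$ be a power of two, and let $\Sigma=\{1,\dots,h\}^{h^3}$. There are $M=2^{O(h\log h)}$ functions $u_w:\Sigma\to\{0,1\}$, each a conjunction of literals in the binary encoding of its argument, and unit complex numbers $\zeta_{t,w}(s)$ for $t\in\{1,2,3\}$ and $s\in\Sigma$, such that the products*
$$z_t(x,s)=\prod_w\zeta_{t,w}(s)^{u_w(x)}$$
*satisfy the following. If $x\ne s$, then $z_t(x,s)=-1$ for some $t$. If $x=s$, then $|z_t(x,s)-1|\le\pi/h$ for all $t$.*

**Proof** By Bertrand's postulate there are three distinct primes $p_1,p_2,p_3$ between $h$ and $8h$. Let $w$ range over assignments to fewer than $8h$ coordinates, including the empty assignment. Let $u_w(x)$ indicate that $x$ agrees with $w$.

The Hamming distance $d(x,s)$ is an affine function of the indicators $[x_j=s_j]$. So for fixed $s$, the polynomial $P_t=1-d(x,s)^{p_t-1}$ is an integer combination of the $u_w(x)$. The number $\omega_t=-\exp(-\pi\mathrm i/p_t)$ is a $p_t$th root of unity. Put $z_t=-\omega_t^{P_t}$. This has the required product form, with the sign absorbed into the factor for the empty assignment.

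If $x\ne s$, then $0<d(x,s)<p_1p_2p_3$, so some $p_t$ does not divide $d(x,s)$. For this $t$, Fermat's little theorem gives $P_t\equiv0\pmod{p_t}$, and so $z_t=-1$. If $x=s$, then $z_t=\exp(-\pi\mathrm i/p_t)$ for every $t$. ■

We also need the one-qubit version of Barrington's (1989) theorem, due to Cosentino et al. (2013).

**Lemma 7** *Let $f$ be a depth-$d$ formula over NOT and binary AND, and let $g\in SU(2)$ be traceless. Then $g^f$ is a product of at most $4^d$ one-qubit unitaries, each determined by one variable of $f$.*

**Proof** The traceless elements of $SU(2)$ form a single conjugacy class, which is closed under inverses. Let $X,Z$ be the Pauli matrices and $H$ the Hadamard matrix. The class contains $\mathrm iX$, $\mathrm iH$ and their commutator $XZ$. So every $g$ in the class is a commutator of two members $g_1,g_2$. Now apply induction, using
$$g^{f_1\wedge f_2}=g_1^{f_1}g_2^{f_2}g_1^{-f_1}g_2^{-f_2},\qquad g^{\neg f}=g\,(g^{-1})^f. \qquad\blacksquare$$

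**The circuits.** There are six qubits $c_1,c_2,c_3,a_1,a_2,a_3$. There are also *data* qubits, which hold a string $x\in\Sigma$ and $3M$ bits $u_{t,w}$. The data are *valid* if $u_{t,w}=u_w(x)$ for all $t$ and $w$. Validity is computed by a formula $f$ of depth $O(h\log h)$.

A *type-$t$ gate* acts on $c_t$, $a_t$ and one data qubit. It applies to $a_t$ a unitary controlled by the basis values of the other two. For $s\in\Sigma$, the circuit $C_s$ has six stages.

1. One gate $B$ applies $H$ to $c_1$, followed by CNOTs from $c_1$ to $c_2$ and $c_3$. It maps each basis state to a state $(|y\rangle\pm|\bar y\rangle)/\sqrt2$, where $\bar y$ is the bitwise complement of $y$.
2. For each $t$, type-$t$ gates from Lemma 7 apply $(\mathrm iH)^f(\mathrm iX)^{c_t\wedge\neg f}$ to $a_t$.
3. For each $t$ and $w$, a type-$t$ gate on $(c_t,a_t,u_{t,w})$ multiplies $|111\rangle$ by $\zeta_{t,w}(s)$.
4. One identity gate $J$ acts on $(a_1,a_2,a_3)$.
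5. The gates of stage 3 are undone.
6. The gate $B^{-1}$ is applied.

Only the matrices in stages 3 and 5 depend on $s$. Every type-$t$ gate includes $c_t$, so injecting one destroys the superposition made in stage 1. This is similar in spirit to the circuits of Ishai et al. (2006), which erase their secrets when tampered with.

**Lemma 8** *For each gate VIQ $q$, the response $\rho_{C_s}(q)$ is the same for all $s$ other than the string $x$ in the input of $q$.*

**Proof** Stage 6 and any injection into it form a channel independent of $s$, so we consider stages 1–5 only. If none of their gates is injected, stage 5 cancels stage 3. Two cases remain.

*Case 1: $B$ or some type-$t$ gate is injected.* If $B$ is injected, the $c$ qubits enter stage 2 in a basis state. Otherwise, the first injection at a gate of any of the three types discards some $c_t$, which has served only as a control since stage 1. Dephasing that qubit immediately after stage 1 therefore leaves the response unchanged. Doing so replaces the state of the $c$ qubits by the equal mixture of $|y\rangle$ and $|\bar y\rangle$. In either event, it suffices to treat the case where the $c$ qubits enter stage 2 in a fixed basis state.

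The $c$ qubits and the data now stay in basis states that do not depend on $s$. Each $a_t$ evolves separately, and enters stage 3 in a state independent of $s$.

If $a_t$ is injected during stages 3–5, it ends in its last injected basis state, since these stages are diagonal. If it is not, then no type-$t$ gate of these stages is injected. The qubits $c_t$ and $u_{t,w}$ then keep their values throughout these stages, so stage 5 cancels stage 3 on $a_t$. Either way, the final state does not depend on $s$.

*Case 2: only $J$ is injected.* The data keep their input values. Just before the injection, the other six qubits are in a state
$$\big(|y\rangle|\psi_y\rangle\pm|\bar y\rangle|\psi_{\bar y}\rangle\big)/\sqrt2 .$$
Put $\mu=\langle\psi_y|\psi_{\bar y}\rangle$. After the injection, the $a$ qubits are in the injected basis state, and the $c$ qubits are in the state
$$\tfrac12\big(|y\rangle\langle y|+|\bar y\rangle\langle\bar y|\pm\mu\,|\bar y\rangle\langle y|\pm\bar\mu\,|y\rangle\langle\bar y|\big). \tag{7}$$

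If the data are invalid, then $\psi_y$ and $\psi_{\bar y}$ are complementary basis states up to phase, so $\mu=0$.

If the data are valid, each $a_t$ leaves stage 2 with two amplitudes of equal modulus, in the same state on both branches. Stage 3 then applies $\mathrm{diag}(1,z_t(x,s)^{c_t})$ to it. Hence
$$\mu=\prod_{t=1}^3\frac{1+z_t(x,s)^{1-2y_t}}2 . \tag{8}$$
By Lemma 6, this vanishes when $s\ne x$.

When $\mu=0$, the whole state is diagonal and independent of $s$, and stage 5 leaves it unchanged. ■

**Proof of Theorem 2** We first show that the circuits are far apart. Let $q^s$ have input $c=a=000$ and valid data with $x=s$, and let it inject $000$ at $J$ only. Stage 5 then acts trivially. By (7), measuring the $c$ qubits after stage 6 gives $000$ with probability $(1+\mathrm{Re}\,\mu)/2$, and $100$ otherwise.

On $C_{s'}$ with $s'\ne s$ we have $\mu=0$. On $C_s$, Lemma 6 and (8) give $|1-\mu|\le3\pi/(2h)<1/2$. So the two measured distributions are more than $1/2$ apart in $l_1$ norm. No hypothesis is therefore $1/4$-equivalent to two members of the family.

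Now consider a learner that makes $Q$ queries and receives exact density matrices. Such a learner can simulate any learner that receives qubits. Fix its random choices, and answer each query with the common response from Lemma 8. The inputs of its queries contain at most $Q$ strings $x$. For every other $s$, this is exactly the learner's run on $C_s$, and the resulting hypothesis is correct for at most one $s$. For a uniformly random $s$, the success probability is thus at most $(Q+1)/|\Sigma|$. Hence $Q\ge\frac23|\Sigma|-1$.

Finally, $C_s$ has $2^{O(h\log h)}$ gates and qubits. For large $k$, we can choose a power of two $h=\Theta(\log k/\log\log k)$ that makes both counts at most $k$. Pad stage 6 with identity gates to reach size $k$, which does not affect Lemma 8. Then
$$\log|\Sigma|=h^3\log h=\Theta\!\left(\frac{\log^3k}{(\log\log k)^2}\right). \qquad\blacksquare$$
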